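# Vector Optimization with Gaussian Process Bandits without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Pareto set identification with Gaussian process bandits assume that the learner knows the kernel. We show that this knowledge is unnecessary. We give one algorithm that is $(\epsilon,\delta)$-PAC on a grid under every stationary Gaussian prior and matches, up to logarithmic factors, the information gain bound of the true kernel. It uses no parametric family, spectral density or smoothness index. It also has a gap-dependent bound and extends to continuous domains. The main tool is a uniform confidence band that is valid under all stationary Gaussian priors. For each such prior, its cost is optimal up to logarithmic factors, even among procedures that know the kernel. When evaluations are confined to an arbitrary finite design set, we obtain the information gain bound for all scale mixtures of Gaussian kernels. These include the squared exponential and Matérn kernels with all hyperparameters unknown.

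## 1 Introduction

Tuning a chemical reactor or a vehicle structure means balancing several objectives that can only be measured through costly, noisy experiments. Vector optimization describes the acceptable trade-offs by an ordering cone and asks for the designs that are maximal in the induced order. A Gaussian process (GP) model saves experiments because one measurement informs many designs.

Korkmaz et al. (2024) made this precise with their algorithm VOGP, whose sample complexity is controlled by the maximum information gain of the kernel. Their guarantee requires the true kernel. They treat unknown hyperparameters and continuous design spaces heuristically, and leave the theory of both open.

The first restriction is the more serious one. The kernel tells the algorithm how much the objective can vary at designs it has not tried, and hence when it may stop. Someone who knows little about the objective rarely knows its covariance. Consistent estimation is not available either, since one sample path on a bounded domain need not identify even the Matérn parameters (Zhang, 2004).

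We propose *Kernel-Free Vector Optimization* (KFVO), which never estimates a kernel. It relies on a property shared by all stationary GPs: separated frequency bands are independent and symmetric, so they are very unlikely to add up to a narrow peak. Our contributions are as follows.

- KFVO is $(\epsilon,\delta)$-PAC for every stationary GP prior. It attains the known-kernel information gain bound up to logarithmic factors, as well as a gap-dependent refinement (Theorem 1). It extends to the cube $[0,1]^D$ (Corollary 1).
- We construct a uniform confidence band that is valid for all stationary GP priors (Theorem 2). For every kernel, knowing that kernel could improve its cost and accuracy only by logarithmic factors (Theorem 3).
- For evaluations restricted to an arbitrary finite design set, as in VOGP, we attain the information gain bound for every scale mixture of Gaussian kernels (Theorem 4).

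## 2 Related Work

Information gain bounds (Srinivas et al., 2010) for Pareto set identification were proved by Zuluaga et al. (2013, 2016) for finite sets, by Nika et al. (2025) for compact spaces, and by Korkmaz et al. (2024) for cone orders. All of them use the kernel. Our discarding rule is the standard one from the independent-arm setting (Auer et al., 2016; Ararat and Tekin, 2023).

For one objective in a reproducing kernel Hilbert space, Berkenkamp et al. (2019) and Ziomek et al. (2024) bound the regret with unknown length scales. In the Bayesian setting, Wang (2026) proves that GP-UCB with maximum likelihood has no regret for Matérn priors of known smoothness, and obtains rates under further conditions. These works concern regret within a parametric family, whereas we seek a stopping rule over a nonparametric class. Kriging with estimated covariance parameters is studied asymptotically by Putter and Young (2001).

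The closest sampling results concern mean squared error on an interval. Avron et al. (2019) show that one sampling density, concentrated near the boundary, serves every stationary kernel. Their reconstruction and their sample size use the kernel. Meyer and Musco (2020) allow an unknown kernel in a class. They pay for the largest statistical dimension in the class and for the logarithm of the size of a net of it. We control the uniform error, certify it from data, and pay only for the true kernel.

Confidence bands cannot be both honest and adaptive over Hölder balls (Low, 1997), although they can under self-similarity conditions (Giné and Nickl, 2010). Our coverage probability includes the draw of the objective, as in VOGP. It is uniform over priors that need not be self-similar.

We borrow several tools. Thresholding, and measuring its error by a sum of truncated squares, come from Donoho and Johnstone (1994). Cancellation in Fourier sums with random signs goes back to Salem and Zygmund (1954). Windows with small leakage and repeated sampling of a residual are standard in sparse Fourier transforms (Hassanieh et al., 2012; Nakos et al., 2019). The link between low-rank approximation and information gain is developed by Janz et al. (2026).

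**Table 1.** Comparison with related work.

| Work | Knowledge of the kernel | Guarantee | Cone orders |
|---|---|---|---|
| This work | Stationarity | PAC, uniform band | Yes |
| Korkmaz et al. (2024) | Exact | PAC | Yes |
| Nika et al. (2025) | Exact | PAC | No |
| Wang (2026) | Matérn, known smoothness | Regret | No |
| Meyer and Musco (2020) | Class with a finite net | Mean squared error | No |

## 3 Background and problem definition

The design dimension $D$ and the number of objectives $M$ are fixed. The letter $c$ denotes a positive constant that depends only on them and may change between occurrences. Let $n\ge2$ and $\epsilon,\delta\in(0,1/2]$.

The feasible designs form a nonempty subset $\mathcal X$ of the grid $G=\{0,\dots,n-1\}^D$. Evaluating $x\in G$ returns $\boldsymbol f(x)\in\mathbb R^M$ plus independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\ge0$ is known. Every point of $G$ may be evaluated, except in Theorem 4.

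### 3.1 Partial order induced by a cone

Let $C=\{z: w^\top z\ge0\ \forall w\in W\}$ be a pointed cone with nonempty interior, where $W$ is a finite set of unit vectors. Write $z\preccurlyeq_C z'$ if $z'-z\in C$. The Pareto set $P^*$ consists of the $x\in\mathcal X$ for which no $x'\in\mathcal X$ has $\boldsymbol f(x')-\boldsymbol f(x)\in C\setminus\{0\}$.

Let $z^*$ be the shortest vector with $w^\top z^*\ge1$ for all $w\in W$. Its length $d_C\ge1$ is the ordering hardness of Korkmaz et al. (2024). Put $\epsilon_C=\epsilon/d_C$.

### 3.2 $(\epsilon,\delta)$-PAC Pareto set

Following Ararat and Tekin (2023), let
$$\Delta_x^*=\sup_{x'\in P^*}\ \inf\{\|z\|_2: z\in C,\ \boldsymbol f(x)+z\notin \boldsymbol f(x')-\operatorname{int}C\}.$$

**Definition 1.** A random set $\hat P\subseteq\mathcal X$ is an *$(\epsilon,\delta)$-PAC Pareto set* if, with probability at least $1-\delta$:

1. every $x^*\in P^*$ satisfies $\boldsymbol f(x^*)\preccurlyeq_C\boldsymbol f(x)+z$ for some $x\in\hat P$ and some $z\in C$ with $\|z\|_2\le\epsilon$;
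2. $\Delta_x^*\le\epsilon$ for every $x\in\hat P$.

Korkmaz et al. (2024) allow $2\epsilon$ in the second condition. We will use
$$\operatorname{gap}(x)=\max_{x'\in\mathcal X}\min_{w\in W}w^\top(\boldsymbol f(x')-\boldsymbol f(x))\ge0 .$$
The maximum is attained on $P^*$, because every design is weakly dominated by a Pareto optimal one. Taking $z=\operatorname{gap}(x)z^*$ gives
$$\Delta_x^*\le d_C\operatorname{gap}(x).\tag{1}$$

### 3.3 Modeling of the objective function

**Assumption 1.** Each objective $f^j$ is a centered stationary Gaussian field on $\mathbb Z^D$ with variance at most one.

The $M$ kernels are unknown and may differ. The dependence between objectives is arbitrary.

**Definition 2.** For a scalar centered Gaussian field $f$ and a finite set $B$, the *approximate rank* $\operatorname{rk}(B,\rho)$ is the least dimension of a subspace $V\subseteq L^2(\mathbb P)$ with $\operatorname{dist}(f(x),V)\le\rho$ for all $x\in B$.

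This quantity depends only on the kernel and is at most $|B|$. It increases with $B$ and decreases with $\rho$. Under stationarity it is invariant under translations of $B$.

For $\sigma>0$, the maximum information gain is $\gamma_t(B)=\max\frac12\ln\det(I+\sigma^{-2}K)$. The maximum is over the kernel matrices $K$ of $t$ points of $B$, with repetitions allowed. For vector-valued $\boldsymbol f$, both $\operatorname{rk}$ and $\gamma_t$ denote the maximum over objectives. Thus $\gamma_t$ is at most the multi-output information gain. Define
$$T(B,\rho)=\min\Big\{t\ge1:\ \frac{4\gamma_t(B)}{t\ln(1+\sigma^{-2})}\le\rho^2\Big\}.$$
The known-kernel bound of Korkmaz et al. (2024, Theorem 1) has the form $T(\mathcal X,\rho)$, with the multi-output information gain and with $\rho$ equal to $\epsilon_C$ divided by a logarithmic factor.

## 4 Method

KFVO alternates between evaluating and discarding. It calls a scalar subroutine $\mathrm{Band}(B,\epsilon,\delta)$, which estimates one objective uniformly on a box $B\subseteq G$, that is, on a product of integer intervals.

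Let $\mathcal H=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For $h\in\mathcal H$, the *$h$-cells* are the nonempty intersections of $G$ with the cubes $hz+\{0,\dots,h-1\}^D$, $z\in\mathbb Z^D$. Let $G_h$ be the cell containing the origin, and let $N_h(S)$ count the $h$-cells that meet $S$.

**Algorithm 1 (KFVO).** Put $r_i=2^{-i}$, $i_*=\min\{i:4r_i\le\epsilon_C\}$, $\delta'=\delta/(Mi_*|\mathcal H||G|)$ and $\mathcal A_1=\mathcal X$. For $i=1,\dots,i_*$:

1. *Evaluating.* For each $h\in\mathcal H$, start a thread that runs $\mathrm{Band}(B,r_i/\sqrt M,\delta')$ for every objective and every $h$-cell $B$ meeting $\mathcal A_i$. The threads take turns, one evaluation at a time. The first to finish supplies an estimate $\boldsymbol f_i$, and the others are abandoned.
2. *Discarding.* Form $\mathcal A_{i+1}$ by removing each $x\in\mathcal A_i$ for which some $x'\in\mathcal A_i$ has $\min_{w\in W}w^\top(\boldsymbol f_i(x')-\boldsymbol f_i(x))>2r_i$.

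Return $\hat P=\mathcal A_{i_*+1}$.

We now describe $\mathrm{Band}(B,\epsilon,\delta)$. For large constants $c_0,c_1$ depending only on $D$, set
$$L=\Big\lceil c_0\ln\frac n{\epsilon\delta}\Big\rceil,\qquad \kappa=2(40L+1)^D,\qquad A=c_1\sqrt{\kappa L}.$$

### 4.1 Windowing

Given integers $z$ and $a\ge0$, convolve the indicator of $[z-2a,z+2a]\cap\mathbb Z$ with $L$ copies of the uniform distribution on the integers of absolute value at most $a/L$. The result takes values in $[0,1]$. It equals one on the *core* $[z-a,z+a]$ and vanishes outside the *frame* $[z-3a,z+3a]$. A *window* $\psi$ is a tensor product of $D$ such functions. Its core and its frame $R$ are the corresponding products.

Every box $B\subseteq G$ is covered by the cores of at most $(c\ln n)^D$ windows whose frames lie in $B$. For an interval $\{0,\dots,\ell\}$, take $z_0=0$, $a_i=\lfloor z_i/3\rfloor$ and $z_{i+1}=z_i+a_i+1\ge4z_i/3$. Keep the windows with $z_i\le\ell/2$ and their mirror images. For a box, take products.

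A frame has odd side lengths $q_d=6a_d+1$. Its frequencies form the group $\Gamma=\prod_d(q_d^{-1}\mathbb Z/\mathbb Z)$. For $\xi\in\Gamma$ and a function $g$ on $R$, write
$$\chi_\xi(x)=e^{2\pi i\xi\cdot x},\qquad \hat g(\xi)=\frac1{|R|}\sum_{x\in R}g(x)\overline{\chi_\xi(x)},\qquad \|g\|_2^2=\frac1{|R|}\sum_{x\in R}|g(x)|^2=\sum_\xi|\hat g(\xi)|^2 .$$

### 4.2 Modeling and certifying

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. The threshold map $\Phi_\tau(z)=z\vartheta(|z|/\tau)$ on $\mathbb C\cong\mathbb R^2$ is odd and satisfies $|\Phi_\tau(z)-z|\le2\tau$. Its derivatives of order $j=1,2,3$ are bounded by $c\tau^{1-j}$.

Band keeps an approximation $g$ of $\psi f$ together with an error bound $r$, and repeatedly halves $r$.

**Algorithm 2 (Band).** For each window $\psi$ in the cover of $B$, start with $g=0$ and $r=\sqrt{2L}$. While $r>\epsilon$, perform the following *trial* for $t=1,2,4,\dots$ until one is accepted, and then replace $(g,r)$ by $(g',r/2)$.

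1. Put $u=r/(20A)$ and $\tau=32r\sqrt{L/t}$. A *probe* is the average of $\max\{1,\lceil2L\sigma^2/u^2\rceil\}$ evaluations at one point.
2. Probe $t$ independent uniform points $x_i\in R$, obtaining $y_i$. Compute
$$Y_\xi=\hat g(\xi)+\frac1t\sum_{i=1}^t\big(\psi(x_i)y_i-g(x_i)\big)\overline{\chi_\xi(x_i)},\qquad g'=\sum_\xi\Phi_\tau(Y_\xi)\chi_\xi,$$
and $\hat S=\{\xi:|Y_\xi|>\tau/2\}$.
3. Probe $\lceil4A^2L\rceil$ new independent uniform points of $R$. Accept if (a) $\tau^2(1+|\hat S|)\le u^2$, and (b) every new probe $(x,y)$ has $|\psi(x)y-g'(x)|\le2u$.

At each $x\in B$, return the final value $g(x)$ from a window whose core contains $x$.

The function $g'$ is real because $Y_{-\xi}=\overline{Y_\xi}$. A trial can be computed with fast Fourier transforms.

## 5 Main theoretical results and analysis

Probabilities are taken over the prior, the noise and the algorithm. The constants $c$ do not depend on the kernel.

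**Theorem 1.** Suppose Assumption 1 holds, and let $\Lambda=c\ln^{5D+9}(n/(\epsilon_C\delta))$. Put $\mathcal X_1=\mathcal X$ and $\mathcal X_i=\{x\in\mathcal X:\operatorname{gap}(x)\le8r_i\}$ for $i\ge2$. With probability at least $1-\delta$, KFVO returns a set $\hat P\supseteq P^*$ on which $\operatorname{gap}\le\epsilon_C$, and uses at most
$$\Lambda\sum_{i=1}^{i_*}\Big(1+\frac{\sigma^2}{r_i^2}\Big)\min_{h\in\mathcal H}N_h(\mathcal X_i)\big(1+\operatorname{rk}(G_h,r_i/\Lambda)\big)\tag{2}$$
evaluations. In particular, $\hat P$ is an $(\epsilon,\delta)$-PAC Pareto set. If $\sigma>0$, then on the same event the number of evaluations is at most
$$\Lambda\Big(1+\frac{\sigma^2}{\epsilon_C^2}+T(G,\epsilon_C/\Lambda)\Big).\tag{3}$$

By Lemma 1 below, the first two terms in (3) sum to at most twice the third, unless every objective has prior standard deviation at most $\epsilon_C/\Lambda$. So for $\mathcal X=G$, (3) is the known-kernel bound of VOGP with larger logarithmic factors. Bound (2) charges only for the cells that contain nearly optimal designs.

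Theorem 1 rests on the following result about estimation.

**Theorem 2.** Let $f$ be a scalar field satisfying Assumption 1, let $B\subseteq G$ be a box, and let $\Lambda=c\ln^{5D+7}(n/(\epsilon\delta))$. With probability at least $1-\delta$, $\mathrm{Band}(B,\epsilon,\delta)$ returns a function within $\epsilon$ of $f$ everywhere on $B$, and uses at most
$$\Lambda\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\big(1+\operatorname{rk}(B,\epsilon/\Lambda)\big)\tag{4}$$
evaluations.

Here is the idea. Random validation points control only a typical error, and an arbitrary function can hide a peak between them. The error of thresholding, however, is nearly a Fourier sum with independent signs, so its maximum is controlled by its root mean square. The difficulty is that the retained frequencies are chosen using $f$ and could be correlated with those signs. We show that, up to a small error, each thresholded coefficient can be replaced by an odd function of the corresponding true coefficient. This function depends on everything else through one scalar, which a union bound handles.

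Bound (4) is nearly optimal for each kernel separately, at every noise level.

**Theorem 3.** Let $f$ be any centered Gaussian field on a finite set $B$. Suppose an adaptive procedure, which may know the kernel, evaluates points of $B$ and estimates $f$ within $\epsilon$ on $B$ with probability at least $0.9$. Then, with probability at least $1/2$, it uses at least $\frac1{18}(1+\sigma^2/\epsilon^2)\operatorname{rk}(B,3\epsilon)$ evaluations.

Next we drop the access to the whole grid. A *Gaussian scale mixture* is a kernel of the form
$$k=\int k_a\,\pi(da),\qquad k_a(x,x')=\exp\Big(-\sum_{d=1}^Da_d(x_d-x'_d)^2\Big),$$
where $\pi$ is a measure on $[0,\infty)^D$ of mass at most one. Squared exponential, Matérn and rational quadratic kernels have this form, for any smoothness and any coordinatewise length scales.

**Theorem 4.** Let $\mathcal X\subseteq G$ be arbitrary, and suppose each objective is a centered GP whose kernel is an unknown Gaussian scale mixture. There is a procedure that evaluates only points of $\mathcal X$ and satisfies the conclusion of Theorem 2 with $B=\mathcal X$ and $\Lambda=c\ln^{8D+4}(n/(\epsilon\delta))$. Consequently, for $\sigma>0$, an $(\epsilon,\delta)$-PAC Pareto set can be found within the bound (3), with $\mathcal X$ in place of $G$ and $\Lambda=c\ln^{8D+4}(n/(\epsilon_C\delta))$.

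Here $\log_2n$ is just the number of bits in a design coordinate.

**Corollary 1.** Let $\mathcal X=[0,1]^D$ and $\sigma>0$. Suppose each $f^j$ is a continuous, centered, stationary GP on $\mathbb R^D$ with variance at most one. Suppose also that
$$\mathbb E(f^j(x)-f^j(x'))^2\le H^2\|x-x'\|_\infty^{2\alpha}$$
for known $H\ge1$ and $\alpha\in(0,1]$. Then KFVO on a suitable grid returns an $(\epsilon,\delta)$-PAC Pareto set within the bound (3), with $[0,1]^D$ in place of $G$ and $\Lambda=c_\alpha\ln^{5D+9}(H/(\epsilon_C\delta))$.

Since $H$ enters only through its logarithm, a crude value suffices. For fixed $\sigma$, we have $\gamma_t=O(t^{D/(2\nu+D)})$ for Matérn-$\nu$ kernels and $\gamma_t=O(\ln^{D+1}t)$ for squared exponential kernels (Janz et al., 2026). The same algorithm therefore uses $\tilde O((d_C/\epsilon)^{2+D/\nu})$ evaluations in the first case and $\tilde O(d_C^2/\epsilon^2)$ in the second.

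**Remark 1.** The guarantees hold for each kernel, so they also hold under any hyperprior on admissible kernels. By rescaling, the variance bound in (2) and (4) can be replaced by any known upper bound at logarithmic cost.

**Remark 2.** Theorem 2 needs both stationarity and Gaussianity. A Gaussian spike at one fixed point has rank one. A spike at a uniformly random point, repeated periodically, is stationary. A band valid for either family must inspect a constant fraction of $G$ even when $f=0$, for small $\epsilon$ and $\delta$.

### 5.1 Proof of Theorem 1 and Corollary 1

In this subsection we assume Theorem 2. We first compare approximate rank with information gain.

**Lemma 1.** Let $f$ be a scalar centered Gaussian field on a finite set $B$, and let $\rho>0$.

(i) If evaluations at $t$ points of $B$ leave posterior variance at most $\rho^2/2$ throughout $B$, then $(1+\sigma^2/\rho^2)\operatorname{rk}(B,\rho)\le2t$.

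(ii) If $\sigma>0$ and the prior variances are at most one, then $(1+\sigma^2/\rho^2)\operatorname{rk}(B,\rho)\le2T(B,\rho)$.

*Proof.* (i) Let $x_1,\dots,x_t$ be the points. If $\sigma=0$, take $V=\operatorname{span}\{f(x_i)\}$. Otherwise consider the operator $\Sigma=\sigma^{-2}\sum_if(x_i)\otimes f(x_i)$ on $L^2(\mathbb P)$. The posterior variance at $x$ is $s^2(x)=\langle f(x),(I+\Sigma)^{-1}f(x)\rangle$.

Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above one. Then $\operatorname{dist}(f(x),V)^2\le2s^2(x)\le\rho^2$. Moreover $\dim V\le t$, and
$$\dim V\le2\operatorname{tr}\big(\Sigma(I+\Sigma)^{-1}\big)=2\sigma^{-2}\sum_is^2(x_i)\le t\rho^2/\sigma^2 .$$

(ii) Choose $t$ points greedily by largest posterior variance, and let $s^2$ be the largest variance that remains. Posterior variances decrease with time, so the chain rule for determinants gives
$$t\ln(1+s^2/\sigma^2)\le\ln\det(I+\sigma^{-2}K).\tag{5}$$
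Since $s^2\le1$, concavity yields $s^2\ln(1+\sigma^{-2})\le2\gamma_t(B)/t$. Apply (i) with $t=T(B,\rho)$. ∎

*Proof of Theorem 1.* Assign independent random points and noise in advance to every possible call of Band. These calls are indexed by a round, a side $h$, an $h$-cell and an objective. By Theorem 2 and a union bound, with probability at least $1-\delta$ all of them would be accurate and obey (4) if run to completion. This event covers whichever calls KFVO selects. On it, $\|\boldsymbol f_i(x)-\boldsymbol f(x)\|_2\le r_i$ for all $x\in\mathcal A_i$.

A discarded design is then strictly dominated, so $P^*\subseteq\mathcal A_i$ for all $i$. A design surviving round $i$ has been compared with all of $P^*$, so its gap is at most $4r_i$. Hence $\mathcal A_{i+1}\subseteq\mathcal X_{i+1}$, and $\operatorname{gap}\le\epsilon_C$ on $\hat P$. By (1), Definition 1 holds.

Each round costs at most $|\mathcal H|$ times as much as its cheapest thread. Every $h$-cell is contained in a translate of $G_h$. Thus (4) gives (2), already with exponent $5D+8$ in $\Lambda$. To obtain (3), take the largest $h$, use $r_i\ge\epsilon_C/8$ and $i_*\le c\ln(1/\epsilon_C)$, and apply Lemma 1(ii). ∎

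*Proof of Corollary 1.* Use the grid $G/n$, and let $[x]$ be the lower corner of a grid cube containing $x$. By Dudley's entropy bound, the expected supremum of $|f^j(x)-f^j([x])|$ over one cube is at most $cHn^{-\alpha}/\sqrt\alpha$. Apply the Borell–TIS inequality and a union bound (see Adler and Taylor, 2007, for both results). With probability at least $1-\delta/2$,
$$\sup_x\|\boldsymbol f(x)-\boldsymbol f([x])\|_2\le cHn^{-\alpha}\sqrt{\alpha^{-1}+\ln(n/\delta)} .$$
Some $n$ with $\ln n\le c_\alpha\ln(H/(\epsilon_C\delta))$ makes this at most $\epsilon_C/2$. Run KFVO on that grid with parameters $(\epsilon/2,\delta/2)$.

Every $x$ satisfies $\boldsymbol f(x)\preccurlyeq_C\boldsymbol f([x])+\epsilon_Cz^*/2$, and $[x]$ is weakly dominated by a member of $\hat P$. This is the first PAC condition. Passing from the grid to the cube raises each gap by at most $\epsilon_C/2$, so (1) gives the second. Finally, the information gain of the grid is at most that of the cube. ∎

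### 5.2 Proof of Theorem 2

Fix a window $\psi$ with frame $R$, and put $F=\psi f$. Call $(r,t)$ *admissible* if $r=2^{-i}\sqrt{2L}>\epsilon$ for an integer $i\ge0$, and $t\le c_2L^{3D+4}|G|$ is a power of two. There are at most $cL^2$ such pairs. We will show that, with high probability, no other pair is reached.

The constants are chosen in the order $c_1,c_2,c_0$. For large $c_0$, every admissible pair satisfies
$$|G|e^{-L/2}\le\tau/8.\tag{6}$$
All failure probabilities below, summed over windows and admissible trials, total at most $cL^c|G|^2e^{-L}$. This is at most $\delta$ for large $c_0$.

The noise in a probe exceeds $u$ in absolute value with probability at most $2e^{-L}$. We may therefore analyze the coupled run in which every such noise value is replaced by zero. In that run the noise is independent, centered and bounded by $u$.

The first step shows that the Fourier coefficients of $F$ are nearly independent, whatever the kernel.

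**Lemma 2.** There are centered, jointly Gaussian complex variables $(Z_\xi)_{\xi\in\Gamma}$, determined by the field $f$, with $\mathbb E|Z_\xi-\hat F(\xi)|^2\le e^{-2L}$. Moreover, $\Gamma$ splits into at most $\kappa$ classes, within each of which the $Z_\xi$ are independent.

*Proof.* By Herglotz's theorem, $f$ has a symmetric spectral measure $\mu$ on $(\mathbb R/\mathbb Z)^D$ of mass at most one. The map $f(x)\mapsto e^{2\pi i\theta\cdot x}$ extends to a unitary map from the closed complex span of the field onto $L^2(\mu)$. Conjugating a random variable corresponds to $\varphi(\theta)\mapsto\overline{\varphi(-\theta)}$. The coefficient $\hat F(\xi)$ corresponds to $\Psi(\theta-\xi)$, where
$$\Psi(\theta)=|R|^{-1}\sum_x\psi(x)e^{2\pi i\theta\cdot x}.$$

Write $\|\theta_d\|$ for the distance from $\theta_d$ to $\mathbb Z$, and let $\Theta=\{\theta:\|\theta_d\|\le10L/q_d\ \forall d\}$. Suppose $\|\theta_d\|>10L/q_d$. Then $a_d\ge1$, so $q_d\le7a_d$. The uniform distribution used in coordinate $d$ has at least $a_d/L$ atoms, so its Fourier transform at $\theta_d$ has modulus at most
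$$\frac{L}{2a_d\|\theta_d\|}\le\frac7{20}<e^{-1}.$$
This factor occurs $L$ times in $\Psi$, and the remaining normalized factors have modulus at most one. Hence $|\Psi|\le e^{-L}$ outside $\Theta$.

Let $Z_\xi$ correspond to $(\Psi\mathbf 1_\Theta)(\theta-\xi)$. This gives the error bound. The real and imaginary parts of $Z_\xi$ correspond to functions supported on $(\xi+\Theta)\cup(-\xi+\Theta)$. Each of these sets meets at most $\kappa$ of them, counting itself. Greedy coloring gives at most $\kappa$ classes, in each of which the supports are disjoint. Orthogonal jointly Gaussian variables are independent. ∎

For $\tau>0$, define
$$Q=\tau^2+\sum_\xi\min(|Z_\xi|,\tau)^2 .$$
Let $N$ be a complex variable with independent $\mathcal N(0,\frac12)$ real and imaginary parts. For $\lambda\in[0,\tau]$, put
$$b_\lambda(z)=\mathbf 1\{|z|>3\tau/4\}\,\mathbb E_N\Phi_\tau(z+\lambda N)-z .$$
This describes the bias of thresholding. It is odd in $z$, it is $c$-Lipschitz in $\lambda$, and $|b_\lambda(z)|\le3\min(|z|,\tau)$. The next two lemmas bound the total bias in terms of $Q$, and $Q$ in terms of the approximate rank.

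**Lemma 3.** Fix $\tau$. With probability at least $1-8\kappa|G|^2e^{-L}$,
$$\Big\|\sum_\xi b_\lambda(Z_\xi)\chi_\xi\Big\|_\infty\le c\sqrt{\kappa LQ}\qquad\text{for all }\lambda\in[0,\tau].$$

*Proof.* Fix $x$, $\lambda$ and a class. Multiplying the $Z_\xi$ in this class by independent random signs preserves their law. Apply Hoeffding's inequality in the signs to the real and imaginary parts. With probability at least $1-4e^{-L}$, the sum over the class has modulus at most $2(L\sum|b_\lambda(Z_\xi)|^2)^{1/2}$. By Cauchy–Schwarz, the classes together contribute at most $6\sqrt{\kappa LQ}$.

Take a union bound over classes, over $x\in R$, and over the multiples of $\tau/|G|$ in $[0,\tau]$. Rounding $\lambda$ to such a multiple changes the full sum by at most $c\tau\le c\sqrt Q$. ∎

**Lemma 4.** Fix $\tau$ satisfying (6) and $\rho>0$, and let $m=\operatorname{rk}(R,\rho)$. With probability at least $1-\kappa e^{-L}$,
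$$Q\le4\kappa\tau^2(m+L)+8\rho^2 .$$

*Proof.* Let $V$ be the complexification of a subspace attaining $m$. Parseval's identity gives $\sum_\xi\operatorname{dist}(\hat F(\xi),V)^2\le\rho^2$. Therefore
$$\sum_\xi\operatorname{dist}(Z_\xi,V)^2\le2\rho^2+2|G|e^{-2L}.$$
Within a class the $Z_\xi$ are orthogonal. By Bessel's inequality, at most $2m$ of them have more than half of their squared norm in $V$. Each of the others has $\mathbb E|Z_\xi|^2\le2\operatorname{dist}(Z_\xi,V)^2$. Hence
$$\mathbb E(Q-\tau^2)\le2\kappa m\tau^2+4\rho^2+4|G|e^{-2L}.$$

A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, and so $\mathbb P(X>2\mathbb EX+L)\le e^{-L}$. Applying this in each class gives $Q-\tau^2\le2\mathbb E(Q-\tau^2)+\kappa\tau^2L$. Finally, (6) implies $8|G|e^{-2L}\le\tau^2$. ∎

We now separate the choice of frequencies from their signs. The next lemma conditions on $f$ and on the past, so only the new probes are random.

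**Lemma 5.** Suppose $\|F-g\|_\infty\le r$ at the start of a trial.

(i) With probability at least $1-4|G|e^{-L}$, we have $|Y_\xi-\hat F(\xi)|\le\tau/8$ for all $\xi$.

(ii) There is $\lambda\in[0,\tau]$ such that, for any fixed $S\subseteq\Gamma$ with $|S|\tau^2\le r^2$, with probability at least $1-4|G|e^{-L}$,
$$\Big\|\sum_{\xi\in S}\Big(\Phi_\tau(Y_\xi)-\mathbb E_N\Phi_\tau(\hat F(\xi)+\lambda N)\Big)\chi_\xi\Big\|_\infty\le c\tau\sqrt{|S|}.$$

*Proof.* Put
$$U_i=\psi(x_i)y_i-g(x_i),\qquad \beta_\xi=\hat F(\xi)-\hat g(\xi),\qquad \zeta_{i\xi}=U_i\overline{\chi_\xi(x_i)}-\beta_\xi .$$
Then $|U_i|\le2r$, $\sum_\xi|\beta_\xi|^2\le r^2$, $|\zeta_{i\xi}|\le3r$ and $\mathbb E\zeta_{i\xi}=0$. Also $Y_\xi=\hat F(\xi)+t^{-1}\sum_i\zeta_{i\xi}$. Part (i) is Hoeffding's inequality for real and imaginary parts.

For (ii), let $s=|S|\ge1$. We use the relations $r^2L/t\le\tau^2$ and $\tau\sqrt s\le r$ throughout.

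*The mean.* Let $v(x)=\mathbb E[U_1^2\mid x_1=x]\le4r^2$ and $\lambda=\sqrt{\hat v(0)/t}\le\tau$. Then
$$\mathbb E|\zeta_{i\xi}|^2=\hat v(0)-|\beta_\xi|^2,\qquad \mathbb E\zeta_{i\xi}^2=\hat v(2\xi)-\beta_\xi^2 .$$
So the real covariance matrices of $\zeta_{i\xi}$ and $\sqrt{\hat v(0)}N$ differ entrywise by at most $|\hat v(2\xi)|+|\beta_\xi|^2$. Following Lindeberg's method, replace the $t$ variables $\zeta_{i\xi}$ one at a time by independent copies of $\sqrt{\hat v(0)}N$. A second-order Taylor expansion at each replacement gives
$$\big|\mathbb E\Phi_\tau(Y_\xi)-\mathbb E_N\Phi_\tau(\hat F(\xi)+\lambda N)\big|\le c\,\frac{|\hat v(2\xi)|+|\beta_\xi|^2}{t\tau}+c\,\frac{r^3}{t^2\tau^2}.$$

Every $q_d$ is odd, so $\xi\mapsto2\xi$ permutes $\Gamma$. By Cauchy–Schwarz and Parseval, $\sum_{\xi\in S}|\hat v(2\xi)|\le4r^2\sqrt s$. The displayed errors therefore sum over $S$ to at most
$$c\,\frac{r^2\sqrt s}{t\tau}+c\,\frac{sr^3}{t^2\tau^2}\le c\tau\sqrt s+c\,\frac{s\tau^2}r\le c\tau\sqrt s .$$

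*The fluctuation.* Fix $x\in R$ and put $\Xi=\sum_{\xi\in S}\Phi_\tau(Y_\xi)\chi_\xi(x)$. Define $\Xi^{(i)}$ in the same way with $Y_\xi-\zeta_{i\xi}/t$ in place of $Y_\xi$, so that it does not depend on probe $i$. Taylor's formula gives
$$\Xi-\Xi^{(i)}=\frac1t\sum_{\xi\in S}\big(\alpha_\xi\zeta_{i\xi}+\alpha'_\xi\overline{\zeta_{i\xi}}\big)+\mathrm{Rem},\qquad |\mathrm{Rem}|\le\frac{csr^2}{t^2\tau}\le\frac{cr\sqrt s}t .$$
The coefficients $\alpha_\xi,\alpha'_\xi$ are bounded by $c$ and do not depend on probe $i$.

Write $\mathbb E_i$ for expectation over that probe alone. Orthonormality of the characters gives
$$\mathbb E_i\Big|\sum_{\xi\in S}\alpha_\xi\zeta_{i\xi}\Big|^2\le4r^2\sum_{\xi\in S}|\alpha_\xi|^2,$$
and likewise for $\alpha'$. Thus $|\Xi-\Xi^{(i)}|\le crs/t$ and $\mathbb E_i|\Xi-\Xi^{(i)}|^2\le cr^2s/t^2$. The same bounds hold for $\Xi-\mathbb E_i\Xi$. By Jensen's inequality they hold for the increments and conditional variances of the Doob martingale of $\Xi$.

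Freedman's (1975) inequality states that a real martingale with increments at most $b$ in absolute value and total conditional variance at most $V$ deviates by at most $\sqrt{2VL}+bL$, with probability at least $1-2e^{-L}$. Applied to real and imaginary parts, it gives
$$|\Xi-\mathbb E\Xi|\le cr\sqrt{sL/t}+crsL/t\le c\tau\sqrt s .$$
A union bound over $x$ completes the proof. ∎

Let $E$ be the event, determined by $f$, on which:

- $|f|\le\sqrt{2L}$ on $R$;
- $|Z_\xi-\hat F(\xi)|\le e^{-L/2}$ for all $\xi$;
- the conclusions of Lemmas 3 and 4 hold for all admissible pairs, the latter with $\rho=u/(16A)$.

The first two items fail with total probability at most $3|G|e^{-L}$. On $E$, (6) gives
$$\sum_\xi|Z_\xi-\hat F(\xi)|\le\tau/8.\tag{7}$$
The next lemma shows that the acceptance test is reliable even when $t$ is far too small for the true kernel.

**Lemma 6.** Condition on a field in $E$ and on the past of an admissible trial, and suppose $\|F-g\|_\infty\le r$. With conditional probability at least $1-9|G|e^{-L}$, both of the following hold.

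(i) If the trial is accepted, then $\|F-g'\|_\infty\le r/2$.

(ii) If $A\sqrt Q\le u/4$, then the trial is accepted.

*Proof.* Let $S=\{\xi:|Z_\xi|>3\tau/4\}$, which is fixed by the conditioning. We work on the events of Lemma 5, using its second part when $|S|\tau^2\le r^2$. By its first part and (7), $|Y_\xi-Z_\xi|\le\tau/4$. Therefore
$$S\subseteq\hat S\subseteq\{\xi:|Z_\xi|>\tau/4\},\tag{8}$$
and $\Phi_\tau(Y_\xi)=0$ outside $S$.

Suppose test (a) passes. Then $|S|\tau^2\le u^2\le r^2$, so Lemma 5(ii) applies. In its conclusion, and in the Fourier expansion of $F$, replace $\hat F(\xi)$ by $Z_\xi$. By (7) this costs at most $c\tau$. We obtain
$$\Big\|g'-F-\sum_\xi b_\lambda(Z_\xi)\chi_\xi\Big\|_\infty\le c\tau\sqrt{|S|}+c\tau\le c\sqrt Q .$$
Lemma 3 holds for all $\lambda$ at once, so it applies although $\lambda$ depends on $f$ and on the past. Choosing $c_1\ge1$ large enough gives
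$$\mathcal E:=\|F-g'\|_\infty\le A\sqrt Q.\tag{9}$$

(i) Test (a) may be assumed to pass. Since $\widehat{g'}$ vanishes outside $\hat S$, (7) and test (a) give
$$\sqrt Q\le\tau\sqrt{1+|\hat S|}+\Big(\sum_{\xi\notin\hat S}|Z_\xi|^2\Big)^{1/2}\le2u+\|F-g'\|_2 .$$
Let $p$ be the fraction of $R$ on which $|F-g'|>3u$. Then $\|F-g'\|_2\le3u+\sqrt p\,\mathcal E$, so (9) yields
$$\mathcal E\le5Au+A\sqrt p\,\mathcal E .$$
If $p\le1/(4A^2)$, then $\mathcal E\le10Au=r/2$. Otherwise, test (b) passes only if all the new points miss this fraction of $R$. That has probability at most $(1-p)^{4A^2L}\le e^{-L}$.

(ii) By (8), $\tau^2(1+|\hat S|)\le16Q\le u^2$, so test (a) passes. Now (9) gives $\mathcal E\le u$, so test (b) passes too. ∎

*Completion of the proof.* On $E$, the bound $\|F-g\|_\infty\le r$ holds initially. Outside the exceptional events of Lemma 6, every accepted admissible trial preserves it.

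Put $m=\operatorname{rk}(B,\epsilon/(320A^2))\le|G|$. Since $u/(16A)\ge\epsilon/(320A^2)$, Lemma 4 gives
$$Q\le4\kappa\tau^2(m+L)+\frac{u^2}{32A^2}.$$
The condition of Lemma 6(ii) therefore holds once $t\ge cA^4\kappa L(m+L)$. So each value of $r$ is finished by a trial with $t\le cL^{3D+4}(1+m)$, which is admissible for large $c_2$. At termination $r\le\epsilon$, and $F=f$ on the core of the window. This proves accuracy.

Each value of $r$ uses at most $cL^{3D+4}(1+m)$ probes, including validation. A probe costs at most $cL^{D+2}(1+\sigma^2/\epsilon^2)$ evaluations. There are at most $cL$ values of $r$ and $cL^D$ windows. Multiplying these bounds and using $320A^2\le\Lambda$ gives (4). ∎

### 5.3 Proof of Theorem 3

Given the history at stopping, $f$ is Gaussian with the usual posterior covariance of the realized design. Suppose fewer evaluations than claimed were made. By Lemma 1(i) with $\rho=3\epsilon$, some point has posterior variance above $9\epsilon^2/2$. The estimate at that point is within $\epsilon$ with conditional probability at most $2/\sqrt{9\pi}<0.4$.

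Thus succeeding with so few evaluations has probability at most $0.4$. Success has probability at least $0.9$, and the claim follows. ∎

### 5.4 Proof of Theorem 4

Treat one objective, with $L$ as before, and regard kernels as matrices on $\mathcal X$. Below, $\preceq$ is the semidefinite order. The plan is to certify a kernel that dominates the true one and has comparable approximate rank. As before, a large $c_0$ makes the total failure probability at most $\delta$.

**Step 1: a short list of kernels.** Put $\varpi=e^{-L/2}$. Given $a\in[0,\infty)^D$, clip its coordinates to $[e^{-L},L]$. This changes each entry of $k_a$ by at most $Dn^2e^{-L}$. Then round each coordinate up to a number of the form $e^{-L}(1+1/L)^i$, obtaining $a'$. There are at most $cL^{2D}$ possible values of $a'$.

The spectral law of $k_a$ is $\mathcal N(0,2\operatorname{diag}a)$. On $\{\omega:\omega_d^2\le4La'_d\ \forall d\}$, the densities for the clipped and the rounded parameter are within a constant factor of each other. Both have mass at most $2De^{-L}$ elsewhere. All the additive errors thus have operator norm at most $c|G|n^2e^{-L}\le\varpi$. Hence $k_a+\varpi I$ and $k_{a'}+\varpi I$ are within a constant factor of each other in the semidefinite order.

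List the matrices $k_{a'}+\varpi I$, together with $\varpi I$, as $k_1,\dots,k_p$. Here $p\le cL^{2D}$, and all diagonal entries are at most $2$. Integrating over $\pi$ gives an unknown probability vector $\theta$ and a constant $c_3\ge1$ with
$$c_3^{-1}\sum_l\theta_lk_l\preceq\tilde k\preceq c_3\sum_l\theta_lk_l,\qquad \tilde k=k+\varpi I.\tag{10}$$

The learner adds one simulated independent $\mathcal N(0,\varpi)$ value at each design, reusing it at every visit. This produces a field $\tilde f$ with kernel $\tilde k$. Except with probability $2|G|e^{-L}$, we have $|\tilde f-f|\le\sqrt{2L\varpi}\le\epsilon/2$ on $\mathcal X$. It suffices to estimate $\tilde f$ within $\epsilon/2$.

**Step 2: prediction with a dominating kernel.** Let $\rho_l(m)$ be the least $\rho\ge0$ at which $k_l$ has approximate rank at most $m$. Call $(m,u)$ *valid* if $\theta_l\rho_l(m)^2\le u^2$ for all $l$. Consider the known kernel
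$$\bar k=\sum_l\min\{1,u^2/\rho_l(m)^2\}\,k_l,$$
where the weight is one if $\rho_l(m)=0$. It is the sum of a kernel of rank at most $pm$ with diagonal at most $2p$, and a kernel with diagonal at most $pu^2$. Validity implies $\tilde k\preceq c_3\bar k$.

The procedure $\mathrm{Pred}(m,u)$ uses the model with kernel $\bar k$ and noise variance $pu^2$. It chooses $t=pmL$ points greedily by posterior variance. At each point it averages enough evaluations to make the actual noise variance at most $u^2$. It returns the posterior mean of the model.

By (5), the largest remaining model variance $s^2$ satisfies
$$t\ln\Big(1+\frac{s^2}{pu^2}\Big)\le pm\ln\Big(1+\frac{2t}{u^2}\Big)+t\le2t .$$
The first inequality uses $\ln\det(I+K+K')\le\ln\det(I+K)+\operatorname{tr}K'$. The second holds for large $c_0$, because below $m\le cpL|G|$ and $u\ge\epsilon/(cpL)$. Hence $s^2\le7pu^2$.

The design and the prediction weights are deterministic. So if $(m,u)$ is valid, each actual prediction error is a centered Gaussian variable of variance at most $7c_3pu^2$. Put $b=\sqrt{14c_3pL}$. With probability at least $1-2|G|e^{-L}$, all the errors are at most $bu$.

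**Step 3: certifying validity.** Put $u'=\epsilon/(2b)$ and $u=u'/(6\sqrt{c_3}\,b)$. For $m=1,2,4,\dots$, do the following.

1. Run $\mathrm{Pred}(m,u)$.
2. For each $l$, choose $L$ test points in sequence. Each maximizes the noiseless conditional variance under $k_l$, given the $t$ design points and the preceding test points for that $l$.
3. Observe every test point with noise variance at most $u^2$. If all these observations are within $2bu$ of the prediction, stop and return $\mathrm{Pred}(t+L,u')$.

For each $m$ these experiments are nonadaptive, so we may take union bounds over $m\le4|G|$.

Suppose $(t+L,u')$ is invalid, so that $\theta_l\rho_l(t+L)^2>u'^2$ for some $l$. Each test point for this $l$ has conditional variance at least $\rho_l(t+L)^2$ under $k_l$. By (10), its conditional variance under $\tilde k$ exceeds $(6bu)^2$. Condition on all the noise and on the field at the design points and the preceding test points. The prediction is then fixed, so the point passes with probability at most $4/(6\sqrt{2\pi})<e^{-1}$. The test therefore passes with probability at most $e^{-L}$. Outside the exceptional events, the returned estimate thus comes from a valid pair and has error at most $bu'=\epsilon/2$.

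Conversely, suppose $m\ge\operatorname{rk}(\mathcal X,u/\sqrt{2c_3})$ for the true kernel $k$. Since $\varpi\le u^2/(2c_3)$, the kernel $\tilde k$ has approximate rank at most $m$ at level $u/\sqrt{c_3}$. Approximate rank is monotone in the semidefinite order, because the smaller field is the image of the larger one under a linear contraction. By (10), $(m,u)$ is therefore valid. The prediction errors and the test noise are then at most $bu$, except with probability $2(|G|+pL)e^{-L}$, and the procedure stops.

The final $m$ is thus at most $2(1+\operatorname{rk}(\mathcal X,u/\sqrt{2c_3}))$. In total at most $cp^2L^2m$ averages are taken, each of at most $cp^2L^2(1+\sigma^2/\epsilon^2)$ evaluations. Since $p^4L^4\le cL^{8D+4}$, this proves (4).

For the Pareto set, estimate each objective within $\epsilon_C/(4\sqrt M)$ with failure probability $\delta/M$. Apply the discarding rule once, with $\epsilon_C/4$ in place of $r_i$. The argument of Section 5.1 gives correctness, and Lemma 1(ii) gives the sample bound. ∎

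## 6 Conclusion

The information gain guarantee for vector optimization with GP bandits does not require knowledge of the kernel. On a grid, stationarity suffices, and a crude continuity bound extends this to the cube. On an arbitrary finite design set, the same guarantee holds for all Gaussian scale mixtures. In both cases the underlying confidence bands are nearly optimal kernel by kernel.

The results have limits. The logarithmic factors are large and grow with $D$, so we make no claim of practical efficiency. The procedure of Theorem 4 is analyzed only for its sample cost. The lower bound concerns uniform estimation, and Pareto identification can be easier, as (2) reflects. We do not know whether cumulative regret $\tilde O(\sqrt{t\gamma_t})$ is attainable for all stationary priors at once.
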